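# CHAIN-OF-COORDINATES VERSUS DIRECT ANSWERING: A PROOF BY SWAPS AND TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler, self-contained proof of the theorem separating Chain-of-Coordinates (CoC) from direct answering in vision-language models (VLMs). The original proof imports Barrington's theorem and compiles Boolean circuits into a transformer. We need neither step. For hardness, we encode a bit as a choice between two swaps. Negation becomes a renaming, and conjunction follows because disjoint swaps commute while overlapping swaps have a product of order three. For tracing, we observe that every output token is a table lookup on logarithmically many predetermined cells, which one uniform attention head can supply. The image family, coordinate format, and asymptotic bounds of the theorem are unchanged.

## 1 INTRODUCTION

Deciding where a curve ends requires combining many local continuations. A VLM using Chain-of-Coordinates does this by writing down points along the curve before it answers (Anonymous, 2027). The main theoretical result of that work, its Theorem 12, concerns an endpoint connectivity problem. The problem is $\mathsf{NC}^1$-complete, so logarithmically many intermediate tokens cannot solve it unless $\mathsf{TC}^0=\mathsf{NC}^1$. A transformer that writes the trace does solve it.

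Two ingredients carry most of the original proof. The first is the hardness of multiplying permutations of five points (Barrington, 1989), which is cited. The second is a general decoder construction that retrieves earlier tokens, rounds away attention errors, parses coordinates, and simulates circuits gate by gate. This raises two questions: **RQ1.** How little group theory does hardness require? **RQ2.** How little transformer machinery does tracing require?

Our answers are as follows:

- Hardness follows from one induction on the word $XYXY\,(a\,b)$, where $X$ and $Y$ evaluate to swaps. It uses no inverse programs, conjugation lemma, or specially chosen cycles (Section 4.1).
- Tracing follows from two ReLU formulas with a uniform average between them. One lookup table gives both the transformer and its $\mathsf{AC}^0$ bound (Section 4.2).
- These two lemmas yield the full theorem (Section 4.3). The only outside result used is the textbook inclusion $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ (Vollmer, 1999), which lets us read the hypothesis $\mathsf{TC}^0\ne\mathsf{NC}^1$ as $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$.

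## 2 RELATED WORK

**Computing with permutations.** Barrington (1989) encodes false by the identity and true by a 5-cycle. His proof needs a conjugation step to change the cycle, a complementation step, and two 5-cycles whose commutator is a 5-cycle. A familiar variant uses the classical commutator identity for 3-cycles, and still needs programs for the inverse cycles and a correction for negation. The register method of Ben-Or & Cleve (1992) is also short, but gives width eight and does not produce the $S_5$ words needed here. We keep Barrington's central idea, since $XYXY$ is a commutator. In contrast to his encoding, both of our truth values are swaps, so every subprogram is its own inverse and negation is free. Negation by exchanging two roles is familiar from card-based protocols (see Dvořák & Koucký, 2020). We are not aware of an earlier proof using this encoding, although it is elementary enough that it may be folklore.

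**Transformers with intermediate tokens.** Merrill & Sabharwal (2024) store automaton states in generated tokens. Li et al. (2024) generate one gate value per token and derive a separation from Barrington's theorem. Our treatment of short outputs is their enumeration argument, unchanged. Liu & Lee (2026) apply Barrington's theorem to tracking in video. The problem, theorem, and block-by-block trace studied here are due to Anonymous (2027), who also reads pixels by gating them with positions and averaging. We apply that device to pixels and tokens alike, and combine it with the standard implementation of a table by one ReLU per row. This replaces the rest of their decoder construction (Table 1).

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2027), with Barrington (1989) | This paper |
|---|---|---|
| Negation | Multiply by an inverse cycle, then conjugate | Exchange two names |
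| Conjunction | Four conjugated programs and a chosen pair of 5-cycles | Two programs, each used twice |
| Reading the prefix | Logarithmically many addressed heads, a softmax estimate, and rounding | One uniform head |
| Choosing a token | Coordinate parsing and gate-by-gate simulation | One ReLU per table row |
| Malformed images | A separate global test | Entries of the same table |

## 3 ENDPOINT CONNECTIVITY

We recall the setting of Anonymous (2027).

**Images.** Let $S_5$ be the permutation group of $\{1,\dots,5\}$, with identity $e$ and products composed from right to left. An image is a binary raster of height $H$, made of $m\ge0$ blocks of width $w$ and a frame of total width $f$. Here $H,w,f$ are constants, so the number of pixels $N=H(f+mw)$ determines the layout.

There are 120 lanes at distinct heights, indexed by $S_5$, and 120 distinct block templates $W_\sigma$. Template $W_\sigma$ joins each incoming lane $g$ to outgoing lane $\sigma g$ by a polygonal route with rational vertices. Routes are padded to a common constant number $r$ of edges, and their crossings create no connections. The frame marks lane $e$ as the source on the left and as the target on the right. An image is *valid* if its frame is correct and its blocks are templates $W_{\sigma_1},\dots,W_{\sigma_m}$. The source curve then leaves block $j$ in lane $g_j$, where

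$$g_0=e,\qquad g_j=\sigma_jg_{j-1}.\tag{1}$$

**Definition 1** (Endpoint connectivity)**.** The answer for a bit string is `YES` if it is a valid image whose source curve reaches the target, that is, $\sigma_m\cdots\sigma_1=e$. Otherwise the answer is `NO`.

**Traces.** The *trace* lists the source point and then, for each block, the $r$ route vertices after the entry point. If $D$ is a common denominator of the template vertices, all normalized coordinates are multiples of $1/(DN)$. Each point is written as a *record*: its two numerators, zero-padded in a fixed radix, with fixed separators. All records therefore have the same length $\ell=O(\log N)$, and distinct points have distinct records.

**Computation model.** All circuit families are nonuniform and of polynomial size. $\mathsf{AC}^0$ circuits have constant depth and use NOT gates and unbounded AND and OR gates. $\mathsf{TC}^0$ circuits may also use majority gates. $\mathsf{NC}^1$ circuits have logarithmic depth and, by De Morgan's laws, need only NOT and binary AND gates.

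A *model* has a fixed finite vocabulary $\mathcal V$ containing `YES` and `NO`. Its next-token map $\Phi(I,z)$ is a total $\mathsf{TC}^0$ function of the image $I$, the prefix $z$ padded to a polynomial context bound, and the length of $z$. Generation starts from the empty prefix and ends at the first answer token.

**Transformers.** The context consists of image patches, a fixed query, and the generated tokens. A patch is embedded by its pixel values and a token by its one-hot code. Each position also carries a one-hot position vector in separate channels. A constant number of layers apply causal softmax attention and ReLU feed-forward maps, with residual connections. A linear readout gives logits, and decoding is greedy. As in the original theorem, arithmetic is exact, layer normalization is not required, the weights may depend on $N$, and width and context length are polynomial in $N$.

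## 4 THEORETICAL ANALYSIS

We turn circuits into products of swaps (Section 4.1), turn lookup tables into transformers (Section 4.2), and then combine the two results (Section 4.3).

### 4.1 HARDNESS FROM SWAPS

The *swap* $(a\,b)\in S_5$ exchanges $a$ and $b$. A *program* is a word in which each letter is a swap depending on at most one input bit. Its value is the product of its letters.

**Lemma 2** (Two-swap encoding)**.** *Let $C$ be a circuit of depth at most $d$ with NOT and binary AND gates. For any distinct $a,b,c\in\{1,\dots,5\}$, some program of length at most $5^d$ has value $(a\,b)$ when $C=0$ and $(a\,c)$ when $C=1$.*

*Proof.* Induct on $d$. An input bit or constant takes one letter. For a NOT gate, apply the hypothesis with $b$ and $c$ exchanged. For $C=C_1\wedge C_2$, let $p,q$ be the two remaining points. The hypothesis for the triples $(b,p,a)$ and $(c,q,a)$ gives programs with values

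$$X=\begin{cases}(b\,p),&C_1=0,\\(b\,a),&C_1=1,\end{cases}\qquad Y=\begin{cases}(c\,q),&C_2=0,\\(c\,a),&C_2=1.\end{cases}\tag{2}$$

Take the program $XYXY\,(a\,b)$, of length at most $4\cdot5^{d-1}+1\le5^d$. If $C=0$, the swaps $X$ and $Y$ are disjoint, so $XYXY=e$ and the value is $(a\,b)$. If $C=1$, then $X=(a\,b)$ and $XY$ is a 3-cycle. Hence $(XY)^3=e$, and the value is $XYXYX=Y=(a\,c)$. □

Geometrically, the five points form a path $p,b,a,c,q$. Each true input moves its swap from an outer edge to an inner edge. The two swaps touch exactly when both inputs are true.

### 4.2 DECODING FROM TABLES

A *cell* is a pixel or a slot for an output token, and $x_i$ denotes the content of cell $i$. A *table rule* for images of size $N$ has a polynomial horizon $T$. For each prefix length $0\le t<T$, it specifies a set $\mathcal S_t$ of $O(\log N)$ cells among the pixels and the first $t$ slots, together with an arbitrary function $F_t$. The next token is

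$$z_{t+1}=F_t\big((x_i)_{i\in\mathcal S_t}\big).\tag{3}$$

Both $\mathcal S_t$ and $F_t$ are fixed once $N$ and $t$ are given.

**Lemma 3** (Table decoding)**.** *The next-token map of a table rule is in $\mathsf{AC}^0$. It is computed exactly by a two-layer transformer whose only active attention head is uniform.*

*Proof sketch.* The tables have polynomially many rows in total, so the map is an OR of ANDs. The first transformer layer flags every pair $(i,v)$ with $x_i\ne v$, and uniform attention averages the flags. In the second layer, each row has a ReLU that is switched on by its prefix length and switched off by any mismatch. Appendix A gives the complete proof. □

### 4.3 COMPUTATIONAL EXPRESSIVITY

**Theorem 4** (Anonymous, 2027, Theorem 12)**.** *Under $\mathsf{AC}^0$ reductions, endpoint connectivity is complete for $\mathsf{NC}^1$. Moreover:*

- *(i) Unless $\mathsf{TC}^0=\mathsf{NC}^1$, every model limited to $O(\log N)$ intermediate tokens fails on some valid image. This includes models that answer directly.*
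- *(ii) Some transformer family with an $\mathsf{AC}^0$ next-token map answers every input correctly within $O(N\log N)$ tokens. On a valid image, its output is the trace followed by the answer.*

*Proof sketch.* Multiplying the block permutations along a balanced tree gives membership in $\mathsf{NC}^1$. Drawing the program of Lemma 2, one block per letter, gives hardness. For (i), a $\mathsf{TC}^0$ circuit can try all short outputs at once. For (ii), each token depends on at most the frame, one block, and one earlier record, so Lemma 3 applies. Appendix B gives the complete proof. □

## 5 CONCLUSION

The separation between CoC and direct answering rests on two elementary observations. Two swaps can be arranged to touch exactly when two bits are true, which makes connectivity hard. A fixed-width trace keeps the information for its next token in a few known cells, which makes tracing a lookup. The proof also shows that two layers and one uniform head suffice.

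## REPRODUCIBILITY STATEMENT

There are no experiments. The whole argument consists of the proof of Lemma 2 and Appendices A and B.

## AI USE STATEMENT

This paper and its proofs were written by an AI system. The proofs have not been checked by a proof assistant.

## A PROOF OF LEMMA 3

*Proof.* A *row* is a pair $(t,\rho)$, where $t<T$ and $\rho$ assigns a value to each cell of $\mathcal S_t$. There are at most $T|\mathcal V|^{O(\log N)}=N^{O(1)}$ rows. A row *matches* if the prefix has length $t$ and $x_i=\rho_i$ for all $i\in\mathcal S_t$. For each prefix of length less than $T$, exactly one row matches, and the next token is its entry $F_t(\rho)$.

*Circuit.* Matching is a conjunction of literals in the binary encodings of the cells and the prefix length. Each output bit is an OR of such conjunctions, so the map is in $\mathsf{AC}^0$. Giving `NO` the all-zero code makes the map total, with output `NO` whenever no row matches.

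*Transformer.* Let the image and query occupy $n_0$ positions, and put $L=n_0+T$. Write $\pi_k$ for the channel indicating position $k$, and $k(i)$ for the position containing cell $i$.

For each cell $i$ and possible value $v$, define an affine function $\lambda_{i,v}$ of the embedding. For a token slot, it is the one-hot channel of $v$. For a pixel stored in patch channel $\mu$, it is $\mu$ if $v=1$ and $1-\mu$ if $v=0$. Thus $\lambda_{i,v}\in\{0,1\}$ at every position, and $\lambda_{i,v}=\mathbf 1[x_i=v]$ at position $k(i)$.

Each step below writes to fresh channels, and residual connections preserve the earlier ones. The first layer has zero attention output, and its feed-forward map computes

$$u_{i,v}=\mathrm{ReLU}\big(\pi_{k(i)}-\lambda_{i,v}\big).\tag{4}$$

This equals $\mathbf 1[x_i\ne v]$ at position $k(i)$ and zero elsewhere. In the second layer, one head with zero queries and keys averages these channels. At the last position $n\le L$, the average is $\bar u_{i,v}=\mathbf 1[x_i\ne v]/n$ for cells already present and zero for future slots. The second feed-forward map computes, for every row,

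$$h_{t,\rho}=\mathrm{ReLU}\Big(\pi_{n_0+t}-L\sum_{i\in\mathcal S_t}\bar u_{i,\rho_i}\Big).\tag{5}$$

If the prefix length is not $t$, the first term is zero and $h_{t,\rho}=0$. Otherwise the first term is one, and each mismatch subtracts $L/n\ge1$. Hence $h_{t,\rho}$ is one for the matching row and zero for all others.

Let the logit of token $v$ be the sum of $h_{t,\rho}$ over the rows with $F_t(\rho)=v$. The required token has logit one and every other token has logit zero. The numbers of positions, pairs $(i,v)$, and rows are polynomial, and therefore so is the width. □

## B PROOF OF THEOREM 4

*Proof. Membership.* Reject lengths not of the form $H(f+mw)$. For other lengths, constant-size circuits check the frame, check each block, and identify each $\sigma_j$. Balanced binary trees combine the checks and multiply the $\sigma_j$ in depth $O(\log N)$. Accept if all checks pass and the product is $e$.

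*Hardness.* Let $C$ be the circuit of an $\mathsf{NC}^1$ language on inputs of length $n$. Apply Lemma 2 with $(a,b,c)=(1,2,3)$ and append the letter $(1\,3)$. The resulting program has length $m\le5^{O(\log n)}+1=n^{O(1)}$, and its value is $e$ exactly when $C=1$. Write it as $\sigma_m\cdots\sigma_1$ and draw $W_{\sigma_1},\dots,W_{\sigma_m}$ in the frame. The image is valid, and its answer is `YES` exactly when $C=1$. Its size depends only on $n$ and each pixel depends on at most one input bit, so the reduction is in $\mathsf{AC}^0$.

*Part (i).* We follow Li et al. (2024). Suppose a model answers every valid image correctly after at most $K=O(\log N)$ intermediate tokens. Let $Z$ be the set of strings that fit its context and consist of at most $K$ non-answer tokens followed by `YES`. Then $|Z|=N^{O(1)}$. Since generation is deterministic, the model accepts a valid image $I$ exactly when

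$$\bigvee_{z\in Z}\ \bigwedge_{t=1}^{|z|}\big[\Phi(I,z_1\cdots z_{t-1})=z_t\big].\tag{6}$$

Each bracket is a $\mathsf{TC}^0$ circuit with a hardwired prefix, so Equation (6) is a $\mathsf{TC}^0$ circuit. The reduction above produces only valid images. Composing the two gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, and hence equality.

*Part (ii).* For lengths not of the form $H(f+mw)$, use the constant rule `NO`. Otherwise, write the desired output on a valid image as $R_0R_1\cdots R_mA$. Here $R_0$ is the source record, $R_j$ consists of the $r$ records for block $j$, and $A$ is the answer. The pieces have lengths $\ell,r\ell,\dots,r\ell,1$, so their locations depend only on $N$. Define a table rule as follows:

- A token of $R_0$ reads the frame. If the frame is correct, the table gives the corresponding token of the fixed source record.
- A token of $R_j$, for $1\le j\le m$, reads block $j$ and the last record of $R_{j-1}$. These identify $\sigma_j$ and $g_{j-1}$, and hence the whole route $R_j$. The table gives its corresponding token.
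- The answer reads the last record of $R_m$, which identifies $g_m$. The table gives `YES` if $g_m=e$ and `NO` otherwise.

If the frame, block, or record being read is malformed, the table gives `NO`. Any fixed opening or closing delimiters are constant entries.

On a valid image, induction on $j$ using Equation (1) shows that the rule writes the trace and the correct answer. On an invalid image, it answers `NO` at the frame or on reaching the first malformed block.

The output has at most $(rm+1)\ell+O(1)=O(N\log N)$ tokens. Each token reads at most $H(f+w)+\ell=O(\log N)$ cells, at locations fixed by $N$ and the prefix length. Lemma 3 therefore supplies the transformer and the $\mathsf{AC}^0$ bound. □
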